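\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\vv}{\mathbf v}
\newcommand{\uu}{\mathbf u}
\newcommand{\one}{\mathbf 1}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\spca}{\textnormal{\textsc{spca}}}
\newcommand{\clique}{\textnormal{\textsc{clique}}}
\newcommand{\indset}{\textnormal{\textsc{independent set}}}
\newcommand{\problem}[3]{%
\begin{center}\fbox{\begin{minipage}{0.8\textwidth}
\begin{description}\itemsep-3pt
\item[Problem:] #1
\item[Input:] #2
\item[Question:] #3
\end{description}
\end{minipage}}\end{center}}

\title{Hardness of Sparse PCA by Cauchy--Schwarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof that sparse PCA is NP-hard and, unless P=NP, has neither
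an FPTAS nor a polynomial constant-factor approximation. The proof applies the
Cauchy--Schwarz inequality once and uses no eigenvalues. A second reduction,
about as short, excludes an FPTAS for positive semidefinite inputs, with a gap
of order $1/r$ at sparsity $r$. It also recovers the known result that such
inputs admit no PTAS.
\end{abstract}

\section{Introduction}

Principal components analysis (PCA), which dates from Pearson~\cite{P01},
summarizes data by the directions of greatest variance. Such a direction is
easier to interpret when it involves only a few variables, and much work has
gone into computing \emph{sparse} directions, for example~\cite{ZHT06,AEJL07}.
The aim of this note is to prove the hardness of this task as simply as
possible. We use the formulation of Magdon-Ismail~\cite{M17}.

\problem{\spca{} (sparse PCA)}
{A symmetric $n\times n$ matrix $S$, a sparsity $r$ and a target $M\ge0$.}
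{Is $\vv\T S\vv\ge M$ for some $r$-sparse unit vector $\vv$?}

The main theorem of~\cite{M17} is that \spca{} is NP-hard, even to approximate
within $1-\epsilon$ for $\epsilon$ below an explicit threshold
$\epsilon^*(r)\approx2/r^2$. That paper also excludes constant factors if
planted cliques are hard to find. The threshold comes from computing the top
eigenvalue of a clique with one edge deleted, and from the monotonicity of the
spectral radius. Tillmann and Pfetsch~\cite{TP14} had used the same eigenvalue
in proving strong NP-hardness. The constant-factor result needs a further
spectral bound and an average-case hardness theorem for dense subgraphs.
Sections~\ref{sec:clique} and~\ref{sec:approx} obtain all these hardness
results from one count of non-zero terms, assuming only that \clique{} is
NP-hard.

The other close work is by Chan, Papailiopoulos and Rubinstein~\cite{CPR16}.
They note that for general symmetric $S$ even the sign of the optimum is hard
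to determine, so the conclusion of Theorem~\ref{thm:main} and the idea of
putting the threshold at zero are theirs. We reach that conclusion directly
from \clique{}, by the familiar bound of a quadratic form by the Frobenius
norm. They also stress that covariance matrices are positive semidefinite,
which the instances of~\cite{M17} are not. For such matrices they exclude a
PTAS, by adding a large multiple of the all-ones matrix to a
\textsc{max-2sat} gadget and rounding real vectors to assignments.
Section~\ref{sec:psd} also adds an all-ones matrix, but needs no gadget and
no rounding. (Laplacians of cubic graphs, which we use there, appear in a
hardness proof for a smallest-eigenvalue problem in~\cite{WZLZ21}.)

\medskip\noindent
{\bf Notation.}
Graphs $G=(V,E)$ are simple, with $V=\{1,\dots,n\}$ and adjacency matrix $A$.
The support of a vector is the set of its non-zero coordinates, and the vector
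is $r$-sparse if there are at most $r$ of them. We write $\one$ for the
all-ones vector, and $\uu_Q$ for the unit vector equal to $1/\sqrt{|Q|}$ on
$Q\subseteq V$ and to $0$ elsewhere. We use Cauchy--Schwarz in this form: if
at most $m$ of the real numbers $x_k$ are non-zero, then
\begin{equation}\label{eq:cs}
\Big(\sum_k x_k\Big)^2\le m\sum_k x_k^2 .
\end{equation}

\section{Reduction from \clique{}}\label{sec:clique}

\problem{\clique{} (NP-hard~\cite{K72})}
{A graph $G$ and an integer $K$.}
{Does $G$ have $K$ pairwise adjacent vertices?}

We may assume $3\le K\le n$. Put $B=A+I$, and take
\[
S=B-\Big(K-\frac1K\Big)I,\qquad r=K,\qquad M=\frac1K .
\]

\begin{lemma}\label{lem:clique}
If $Q$ is a $K$-clique, then $\uu_Q\T S\uu_Q=1/K$. If $\vv$ is $K$-sparse and
its support is not a $K$-clique, then $\vv\T S\vv\le0$.
\end{lemma}

\begin{proof}
Consider the sum $\vv\T B\vv=\sum_{i,j}B_{ij}v_iv_j$. For $\vv=\uu_Q$ it has
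$K^2$ non-zero terms, each equal to $1/K$, which gives the first claim.

In the second case it has at most $K^2-2$ non-zero terms. Indeed, either the
support contains two non-adjacent vertices, or it has at most $K-1$ vertices
and $(K-1)^2\le K^2-2$. By~\eqref{eq:cs},
\[
(\vv\T B\vv)^2\le(K^2-2)\sum_{i,j}v_i^2v_j^2
\le\Big(K-\frac1K\Big)^2\|\vv\|^4 .
\]
Taking square roots gives $\vv\T S\vv\le0$.
\end{proof}

Thus $(S,r,M)$ is a yes-instance exactly when $G$ has a $K$-clique, and
\spca{} is NP-hard.

\section{Inapproximability of \spca{}}\label{sec:approx}

Let $\opt(S,r)$ be the largest value of $\vv\T S\vv$ on $r$-sparse unit
vectors. An $\alpha$-approximation algorithm returns such a vector with value
at least $\alpha\,\opt(S,r)$. The factor $\alpha$ may depend on the instance.

\begin{theorem}\label{thm:main}
A polynomial $\alpha$-approximation algorithm for \spca{}, with any
$\alpha>0$, yields a polynomial algorithm that decides \clique{} and finds a
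$K$-clique when there is one.
\end{theorem}

\begin{proof}
Given $(G,K)$, build $S$ as above and append a zero row and column. (This only
ensures that the optimum is non-negative, so that the guarantee makes sense.)
Run the algorithm with $r=K$, and let $\vv$ consist of the first $n$
coordinates of its output. If $G$ has a $K$-clique, the first claim of
Lemma~\ref{lem:clique} gives $\vv\T S\vv\ge\alpha/K>0$, and then the second
shows that the support of $\vv$ is a $K$-clique. So it suffices to inspect the
support.
\end{proof}

The two inapproximability results of~\cite{M17} are special cases.

\begin{corollary}[No FPTAS]\label{cor:fptas}
If $\mathrm P\ne\mathrm{NP}$, no polynomial algorithm approximates \spca{}
within $1-\epsilon$ for
\[
\epsilon<\epsilon^*(r)=
\frac{r+1}{2(r-1)}\left(1-\sqrt{1-\frac8{(r+1)^2}}\,\right).
\]
\end{corollary}

\begin{proof}
Since $1-\sqrt{1-x}\le x$ on $[0,1]$, we have $\epsilon^*(r)\le4/(r^2-1)<1$
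for $r\ge3$. Apply Theorem~\ref{thm:main} with $\alpha=1-\epsilon$.
\end{proof}

\begin{corollary}[No constant factor]\label{cor:constant}
Suppose \spca{} has a polynomial $\alpha$-approximation algorithm for some
$0<\alpha<1$. Then $\mathrm P=\mathrm{NP}$. In particular, one can find in
polynomial time a clique of size $n^{1/3}$ in a graph where one was planted.
For $\ell\ge2$, one can also tell a graph with an $\ell$-clique from a graph
in which any $\ell$ vertices span at most $\alpha^2\binom{\ell}{2}$ edges.
\end{corollary}

\begin{proof}
The algorithm of Theorem~\ref{thm:main} solves \clique{}, and with it both
tasks.
\end{proof}

\noindent
{\bf Remark.}
The exact eigenvalue is unnecessary even if one wants
Corollary~\ref{cor:fptas} for unshifted adjacency matrices, the instances used
in~\cite{M17}. Take four copies of $G$, join all pairs of vertices in
different copies, and let $r=4K$. Let $A'$ be the new adjacency matrix. A
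$K$-clique in $G$ gives an $r$-clique, so $\opt(A',r)\ge r-1$. If $G$ has no
$K$-clique, all cliques of the new graph have size at most $r-4$. Any $r$
vertices then miss at least four edges, since deleting one end of each missing
edge leaves a clique. The count in Lemma~\ref{lem:clique} becomes
$r^2-8<(r-4/r)^2$, so $\opt(A',r)<r-1-4/r$. The relative gap exceeds
$4/(r^2-r)>\epsilon^*(r)$.

\section{Reduction from \indset{}}\label{sec:psd}

The results of~\cite{M17} are now proved. We close with an independent
argument for covariance matrices, which applies~\eqref{eq:cs} to the sums
$v_i+v_j$ in place of the products $v_iv_j$.

\problem{\indset{} in cubic graphs}
{A graph $G$ with all degrees equal to $3$, and an integer $1\le r\le n$.}
{Does $G$ have $r$ pairwise non-adjacent vertices?}

This standard problem is NP-hard, being equivalent to vertex cover in cubic
graphs; see, for example,~\cite{Mo01}. For an integer $1\le t\le r$, take
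\[
S_t=3I-A+\frac9{3r-t}\,\one\one\T .
\]

\begin{lemma}\label{lem:psd}
The matrix $S_t$ is positive semidefinite. If $Q$ is an independent set of
size $r$, then $\uu_Q\T S_t\uu_Q=6\big/\big(1-\frac t{6r-t}\big)$. If the
support of a unit vector $\vv$ touches at most $3r-t$ edges, then
$\vv\T S_t\vv\le6$.
\end{lemma}

\begin{proof}
Every vertex lies on three edges, so
\[
\vv\T S_t\vv=\sum_{ij\in E}(v_i-v_j)^2
+\frac1{3r-t}\Big(\sum_{ij\in E}(v_i+v_j)\Big)^2\ge0 .
\]
For independent $Q$ we have $\uu_Q\T A\uu_Q=0$, so the value of $\uu_Q$ is
$3+\frac{9r}{3r-t}=6\cdot\frac{6r-t}{6r-2t}$, as stated. In the last case at
most $3r-t$ of the terms $v_i+v_j$ are non-zero, and~\eqref{eq:cs} gives
\[
\vv\T S_t\vv\le\sum_{ij\in E}\big[(v_i-v_j)^2+(v_i+v_j)^2\big]
=2\sum_{ij\in E}(v_i^2+v_j^2)=6 .\qedhere
\]
\end{proof}

\begin{theorem}[No FPTAS for covariance matrices]\label{thm:psd}
If $\mathrm P\ne\mathrm{NP}$, no polynomial algorithm approximates \spca{}
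within $1-\epsilon$ for $\epsilon<1/(6r-1)$, even when $S$ is positive
semidefinite and $r\ge24$.
\end{theorem}

\begin{proof}
We use such an algorithm to decide \indset{}. For $r<24$, search exhaustively.
Otherwise run the algorithm on $(S_1,r)$. If $G$ has an independent set of
size $r$, then by Lemma~\ref{lem:psd} the output has value greater than $6$,
and so its support touches at least $3r$ edges. A set of at most $r$ vertices
does this only if it is an independent set of size $r$. Again it suffices to
inspect the support.
\end{proof}

For $r\ge24$ we have $\epsilon^*(r)\le4/(r^2-1)\le1/(6r-1)$. Hence
Theorem~\ref{thm:psd} also implies Corollary~\ref{cor:fptas}, on a smaller
class of inputs and with a wider gap.

A larger $t$ recovers the theorem of~\cite{CPR16}. Only here do we need a
consequence of the PCP theorem~\cite{AK00,CC06}: there is a rational constant
$0<\gamma<1$ such that, given a cubic graph and $r$, it is NP-hard to tell
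whether the largest independent set has size at least $r$ or at most
$(1-\gamma)r$.

\begin{corollary}[No PTAS for covariance matrices]
If $\mathrm P\ne\mathrm{NP}$, no polynomial algorithm approximates \spca{}
within $1-\gamma/6$ on positive semidefinite inputs.
\end{corollary}

\begin{proof}
Run such an algorithm on $(S_t,r)$ with $t=\lceil\gamma r\rceil$, so that
$\gamma/6<t/(6r-t)$. In the first case, Lemma~\ref{lem:psd} shows that the
output has value greater than $6$, so its support touches more than $3r-t$
edges. In the second case, independent sets have size at most $r-t$. Any $r$
vertices then span at least $t$ edges, since deleting one end of each leaves
an independent set. So they touch at most $3r-t$ edges. Counting the edges
that touch the support tells the two cases apart.
\end{proof}

{\small
\begin{thebibliography}{99}

\bibitem{AK00}
P.~Alimonti and V.~Kann.
Some APX-completeness results for cubic graphs.
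\emph{Theoretical Computer Science}, 237:123--134, 2000.

\bibitem{CPR16}
S.~O. Chan, D.~Papailiopoulos, and A.~Rubinstein.
On the approximability of sparse PCA.
In \emph{Proc.\ COLT}, 2016. arXiv:1507.05950.

\bibitem{CC06}
M.~Chleb\'{\i}k and J.~Chleb\'{\i}kov\'a.
Complexity of approximating bounded variants of optimization problems.
\emph{Theoretical Computer Science}, 354:320--338, 2006.

\bibitem{AEJL07}
A.~d'Aspremont, L.~El~Ghaoui, M.~I. Jordan, and G.~R.~G. Lanckriet.
A direct formulation for sparse PCA using semidefinite programming.
\emph{SIAM Review}, 49:434--448, 2007.

\bibitem{K72}
R.~M. Karp.
Reducibility among combinatorial problems.
In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{M17}
M.~Magdon-Ismail.
NP-hardness and inapproximability of sparse PCA.
\emph{Information Processing Letters}, 126:35--38, 2017. arXiv:1502.05675.

\bibitem{Mo01}
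B.~Mohar.
Face covers and the genus problem for apex graphs.
\emph{Journal of Combinatorial Theory, Series B}, 82:102--117, 2001.

\bibitem{P01}
K.~Pearson.
On lines and planes of closest fit to systems of points in space.
\emph{Philosophical Magazine}, 2:559--572, 1901.

\bibitem{TP14}
A.~M. Tillmann and M.~E. Pfetsch.
The computational complexity of the restricted isometry property, the
nullspace property, and related concepts in compressed sensing.
\emph{IEEE Transactions on Information Theory}, 60:1248--1259, 2014.
arXiv:1205.2081.

\bibitem{WZLZ21}
R.~Wang, X.~Zhou, W.~Li, and Z.~Zhang.
Maximizing the smallest eigenvalue of grounded Laplacian matrix.
arXiv:2110.12576, 2021.

\bibitem{ZHT06}
H.~Zou, T.~Hastie, and R.~Tibshirani.
Sparse principal component analysis.
\emph{Journal of Computational and Graphical Statistics}, 15:265--286, 2006.

\end{thebibliography}
}

\end{document}
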